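# Nonstabilizerness Replaces Measurement Bases in Quantum State Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thrifty shadow estimation reuses a few measurement circuits many times, and its variance for a single observable is known to fall with nonstabilizerness. Here we ask how many circuits are needed to pin down the whole state. We show that an $n$-qubit pure state with stabilizer 2-Rényi entropy at least $M$ can be certified against all other states with $\mathcal O(n/(1+M)+\log(n/\epsilon))$ random Clifford bases. The same number of bases suffices to learn it to infidelity $\epsilon$ from the optimal number $\mathcal O(2^n/\epsilon)$ of copies. With $k$ $T$ gates per circuit, $\mathcal O(n/(1+k)+\log(1/\epsilon))$ bases suffice for any pure state. Conversely, every nonadaptive scheme needs $\Omega(n/(1+k+M))$ bases. At constant accuracy the bounds match for all $k$ and all $M\le n/\log n$. States with extensive nonstabilizerness thus need exponentially fewer Clifford bases than stabilizer states.

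---

*Introduction.*—Learning a many-qubit state consumes two resources: copies of the state and distinct measurement circuits. The second is often more expensive, because a new circuit must be compiled and loaded, whereas repeating a loaded circuit is fast. Shadow estimation [1] draws a new circuit for each copy. Its thrifty variant [2, 3] repeats every circuit, at the price of a variance floor that repetition cannot lower. Chen and Zhu [4] found that this floor is governed by nonstabilizerness. In fidelity estimation with Clifford circuits it is exponentially small in the stabilizer 2-Rényi entropy (2-SRE) [5] of the target, and one layer of $k$ $T$ gates lowers its leading term by the factor $(3/4)^k$.

A variance bound concerns one observable and one state, both fixed before the circuits are drawn. It does not say whether the reused circuits identify the state. Nor does it protect a fidelity estimate when the state depends on the circuits, as happens when a device is tuned on the circuits that later test it. Both tasks require control of all directions in Hilbert space at once.

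Known bounds on the number of circuits for these tasks do not involve nonstabilizerness. Brandão, Kueng, and Stilck França [6] learn a pure state to infidelity $\epsilon$ with $\mathcal O(n/\epsilon)$ bases, for Clifford circuits and 4-designs alike (see also Ref. [7]). Cho and Kim [8] reach the optimal number of copies with $\mathcal O(n^3+\log(1/\epsilon))$ shallow Clifford circuits. At least $n+1$ stabilizer bases are needed to tell all pure states apart [9]. A constant number of Haar random bases is enough [10, 11], but these take exponentially many gates, and explicit five-basis schemes [12] come without comparable bounds on the number of copies.

In this work we show that the number of bases is inversely proportional to nonstabilizerness, whether it resides in the state or in the circuits. The $T$ gates spent on preparing a state can therefore do the job of $T$ gates in the measurement, even when the state is unknown. This gives the 2-SRE a role in tomography, alongside its roles in variance reduction [4] and property testing [13]. The closest precedent we know is Ref. [14], where the fiducial vector of a Clifford orbit controls the rank dependence of matrix recovery from independently sampled vectors.

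*Setup.*—Let $d=2^n$. We write $\phi=|\phi\rangle\langle\phi|$ for pure states, $\|\cdot\|$ for the vector and operator norms, and $\|\cdot\|_2$ for the Hilbert-Schmidt norm. A number in an operator expression stands for that multiple of the identity, and logarithms are binary. For $Q\in\{I,X,Y,Z\}^{\otimes n}$ put $\Xi_O(Q)=\operatorname{tr}(OQ)$. The 2-SRE is
$$M_2(\phi)=-\log\frac{\|\Xi_\phi\|_4^4}{d},\qquad 0\le M_2(\phi)<n .$$

A circuit is an $n$-qubit unitary $U$ followed by computational basis readout. It measures the projectors $u_b=U^\dagger|b\rangle\langle b|U$, with outcome distribution $p_{U,\rho}(b)=\operatorname{tr}(u_b\rho)$. Let $\mathrm{Cl}_n$ be the Clifford group. Following Ref. [4], let
$$\tilde{\mathbb U}_k=[I^{\otimes(n-k)}\otimes(HT)^{\otimes k}]\,\mathrm{Cl}_n,\qquad \gamma=3/4 .$$
If $U$ is used $R$ times and yields frequencies $f_b$, the thrifty snapshot is $\hat\rho=(d+1)\sum_bf_bu_b-1$. We allow $R=\infty$, meaning $f=p_{U,\rho}$. Given $m$ snapshots and a threshold $A$, the *clipped shadow* is
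$$W=\frac1m\sum_{i=1}^m\min\{\hat\rho_i,A\},\tag{1}$$
where the minimum acts on eigenvalues.

A Hermitian operator $W$ is *measurable with weight $w$* by circuits $U_1,\dots,U_m$ if $W=\sum_iW_i$, where $W_i$ is Hermitian and diagonal in the $i$th basis and $\sum_i\|W_i\|\le w$. Its expectation value can then be estimated to within $\epsilon$ from $\mathcal O(w^2/\epsilon^2)$ copies. It is an *$\epsilon$-witness* for $\phi$ if
$$W\le\phi+\epsilon,\qquad \|(W-1)|\phi\rangle\|\le\epsilon .$$
In that case every state $\sigma$, pure or mixed, satisfies
$$\langle\phi|\sigma|\phi\rangle\ge\operatorname{tr}(W\sigma)-\epsilon\ge1-2\epsilon-w\max_i\|p_{U_i,\sigma}-p_{U_i,\phi}\|_1 .\tag{2}$$
This holds even if $\sigma$ is chosen with knowledge of the circuits. Below, $0<\epsilon\le1/2$, and the constants in $\mathcal O$, $\Omega$, and $\Theta$ are universal.

*Nonstabilizerness of the state.*—Our main result uses Clifford measurements only.

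**Theorem 1.** *Suppose $0\le M<n$. There is a random list of*
$$m=\mathcal O\Big(\frac n{1+M}+\log\frac{2+M}\epsilon\Big)$$
*Clifford circuits, whose distribution depends only on $n,M,\epsilon$, with the following property. For every pure state $\phi$ with $M_2(\phi)\ge M$, with probability at least $0.99$ the list measures an $\epsilon$-witness for $\phi$ with weight $\mathcal O(1)$.*

Every circuit in the list is uniformly distributed on $\mathrm{Cl}_n$. They are independent, except that $\mathcal O(\log(2+M))$ of them share a random Clifford circuit and differ only on $\lfloor M\rfloor$ output qubits. When the 2-SRE is extensive, $\mathcal O(\log n)$ bases suffice at any inverse polynomial accuracy. No other assumption is made on the state. It may, for instance, have extensively many exact Pauli stabilizers.

*Nonstabilizerness of the circuits.*—With $T$ gates in the measurement, no promise on the state is needed.

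**Theorem 2.** *Suppose $0\le k\le n$. The conclusion of Theorem 1 holds for every pure state $\phi$ with either of the following lists:*

*(a) $\mathcal O\big(n/(1+k)+\log(n/\epsilon)\big)$ independent circuits from $\tilde{\mathbb U}_k$;*

*(b) $\mathcal O\big(n/(1+k)+\log(1/\epsilon)\big)$ independent circuits from $\tilde{\mathbb U}_k$, together with $\mathcal O(1)$ random Clifford+$T$ circuits that have at most $k$ $T$ gates each and do not depend on $\phi$.*

For $k=n$, part (b) uses circuits of polynomial size, and their number is independent of $n$. The proof of part (a) also shows that $\mathcal O(\log(n/\epsilon))$ bases from any unitary 4-design suffice. For the Clifford group, a 3-design, Theorem 4 below requires $\Omega(n)$.

Part (a) has a counterpart for mixed states in which thrifty shadow estimation is changed only in the classical processing.

**Proposition 1.** *For every $\epsilon$ there are constants $A$ and $c$ with the following property. Suppose $\rho$ is any state, and $m\ge c[n/(1+k)+\log n]$ independent circuits from $\tilde{\mathbb U}_k$ are used $R\ge d$ times each. Then, with probability at least $1-\epsilon$, the positive part of the clipped shadow satisfies $\|W_+-\rho\|\le\epsilon$.*

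These circuits thus estimate the fidelities of $\rho$ with all pure states simultaneously.

*Sample-optimal tomography.*—The saving in circuits costs only a constant factor in copies.

**Theorem 3.** *In each setting of Theorems 1 and 2, an unknown state $\phi$ can be learned to infidelity $\epsilon$, with probability at least $0.9$, from $\mathcal O(d/\epsilon)$ nonadaptive single-copy measurements with the stated number and type of circuits.*

The number of copies is optimal even among collective measurements (see Ref. [8] and references therein). The passage from constant to high accuracy is the shadow bootstrapping of Cho and Kim [8]. What is new is the initialization, for which they use $\mathcal O(n^3)$ bases.

*Optimality.*—Let $|T\rangle=T|+\rangle$. The states in the Clifford orbit of $|T\rangle^{\otimes j}|0\rangle^{\otimes(n-j)}$ have 2-SRE $j\log(4/3)$. The next theorem extends the obstruction for stabilizer bases in Ref. [9] to these states and to circuits with $T$ gates.

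**Theorem 4.** *Suppose $0\le j<n$ and $\phi$ is uniform in this orbit. Fix any $m$ Clifford+$T$ circuits with at most $k$ $T$ gates each, where*
$$m\le\frac{n-j}{2(1+j+k)} .$$
*With probability at least $1/2$, some state orthogonal to $\phi$ has the same outcome distribution as $\phi$ in all $m$ bases. Moreover, no estimator reaches fidelity above $1/2$ with probability above $3/4$, whatever the number of copies.*

Let $m_*(n,k,M)$ be the least number of nonadaptively chosen, possibly random, circuits with at most $k$ $T$ gates each that learn any pure state with $M_2\ge M$ to infidelity $1/4$ with probability $0.9$.

**Corollary 1.** *Suppose $n\ge3$, $0\le k\le n$, and $0\le M\le n/5$. If $M\le\max\{k,n/\log n\}$, then*
$$m_*(n,k,M)=\Theta\Big(\frac n{1+k+M}\Big).$$
*Otherwise the lower bound still holds and $m_*=\mathcal O(\log n)$.*

*From variances to all directions.*—The matrix Chernoff bound [15] loses a factor $d$, so it always asks for order $n$ circuits. We instead sum the variance bound of Ref. [4] over all observables supported on a subspace. With $T$ gates, this shows that a fresh snapshot fluctuates little on any fixed small subspace. Now, an eigenvector of a sum of snapshots with a large eigenvalue stays close to the top spectral subspace when one summand is removed. That subspace is small and independent of the removed summand. Hence the number of eigenvalues above a level falls by a factor $2^{-\Omega(k)}$ with each constant increase of the level, after $\mathcal O(\log n)$ initial steps. The bookkeeping follows the layered induction used for balanced allocations [16], and the clipping is familiar from robust matrix estimation [17].

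For Clifford circuits this argument fails, because a state with large 2-SRE may have stabilizers whose joint eigenspaces are small and invariant under every exact snapshot. We repair it with a filter. Reading out all but $\lfloor M\rfloor$ qubits after a random Clifford circuit typically leaves a state whose 2-SRE is within a constant of the maximum, and the argument does apply to that state. Testing it confines all competitors to a subspace on which the obstruction disappears. Tests of conditional states appear in Ref. [18]. For Theorem 2(b) we use a different filter, based on phase retrieval by polarization along an expander [19]. High accuracy is reached by a golfing iteration [20].

*Summary.*—We showed that about $n/(1+k+M)$ reused circuits are necessary and sufficient to learn a pure state, and that this is compatible with the optimal number of copies. The result has some limits. The guarantees hold for each state with high probability, not for all targets with one draw. Our constants are large, our circuits are not shallow, and the initial estimator in Theorem 3 searches a net, so Ref. [8] remains better in depth and running time. We do not know whether the additive terms $\log(2+M)$ and $\log(1/\epsilon)$ are necessary. The first comes from Lemma 1, where the examples of Ref. [21] show that it cannot be removed using second moments alone.

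---

The appendices prove Theorems 1–4, Proposition 1, and Corollary 1. Throughout, $P$ is an orthogonal projector, $r$ is its rank, and $\mathbb E[x;\mathcal A]=\mathbb E[x\mathbf 1_{\mathcal A}]$.

## Appendix A: A spectral bound from second moments

**Lemma 1.** *For $0<\delta\le1/2$ and $B\ge0$ there is a constant $c=c(\delta,B)$ with the following property. Suppose $v>0$ and $(Y_i,Z_i)$, $i=1,\dots,m$, are independent pairs of random Hermitian operators on a space of dimension at most $d=2^n$. Suppose that $\|Y_i\|\le1$, $\mathbb EY_i\le0$, $Y_i\le Z_i$, and that every fixed $P$ satisfies*
$$\mathbb E\|PZ_iP\|_2^2\le r\big(B\sqrt{r/d}+v\big).\tag{A1}$$
*If*
$$m\ge c\Big[1+\frac n{\log(2+1/v)}+B\log n\Big],\tag{A2}$$
*then $\frac1m\sum_iY_i\le\delta$ with probability at least $1-\delta$.*

*Proof.* Let $S=\sum_iY_i$ and $S_i=S-Y_i$. Let $N(\lambda)$ and $N_i(\lambda)$ count their eigenvalues above $\lambda$. By Weyl's inequality,
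$$N(\lambda+1)\le N_i(\lambda)\le N(\lambda-1).\tag{A3}$$
For $t\ge0$ we have $e^{tY_i}\le\cosh t+Y_i\sinh t$, so $\mathbb Ee^{tY_i}\le e^{t^2/2}$. As in Ref. [15], the Golden-Thompson inequality gives $\mathbb E\operatorname{tr}e^{tS}\le de^{mt^2/2}$, and hence
$$\mathbb EN(\lambda)\le d\,e^{-\lambda^2/(2m)}\qquad(\lambda\ge0).\tag{A4}$$
Put $\kappa=16/\delta^2$ and $g=8/\delta$. If $v>(2\kappa)^{-2}$, then (A2) makes $m$ a large multiple of $n$, and (A4) with $\lambda=\delta m$ proves the lemma. So assume $2\kappa v\le\sqrt v$.

*Step 1: removing one summand.* Fix $\lambda\ge\delta m/2$, and let $P_i$ be the spectral projector of $S_i$ on $(\lambda-g,\infty)$. Let $|\eta\rangle$ be a unit eigenvector of $S$ with eigenvalue $\mu>\lambda$. Then $(\mu-S_i)|\eta\rangle=Y_i|\eta\rangle$. Since $\mu-S_i\ge g$ on the range of $1-P_i$, we get $\|(1-P_i)|\eta\rangle\|\le1/g$. Therefore
$$\langle\eta|Y_i|\eta\rangle\le\langle\eta|P_iY_iP_i|\eta\rangle+\frac2g\le\langle\eta|P_iZ_iP_i|\eta\rangle+\frac\delta4 .$$
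The average of the left side over $i$ is $\mu/m>\delta/2$. By the Cauchy-Schwarz inequality, $1\le\frac\kappa m\sum_i\|P_iZ_iP_i|\eta\rangle\|^2$. Summing over an orthonormal set of such eigenvectors gives
$$N(\lambda)\le\frac\kappa m\sum_i\|P_iZ_iP_i\|_2^2 .\tag{A5}$$

Now let $\alpha>0$ and $\lambda'\le\lambda-g-1$, and put $\mathcal A_i=\{N_i(\lambda'+1)\le\alpha d\}$. By (A3),
$$\{N(\lambda')\le\alpha d\}\subseteq\mathcal A_i\subseteq\{N(\lambda'+2)\le\alpha d\}.$$
Both $\mathcal A_i$ and $P_i$ are determined by $S_i$, which is independent of $Z_i$. The rank of $P_i$ is at most $N(\lambda-g-1)$, and on $\mathcal A_i$ it is also at most $\alpha d$. So (A5) and (A1) give
$$\mathbb E[N(\lambda);N(\lambda')\le\alpha d]\le\kappa(B\sqrt\alpha+v)\,\mathbb E[N(\lambda-g-1);N(\lambda'+2)\le\alpha d].\tag{A6}$$

*Step 2: doubly exponential decay.* Let $\lambda_j=\delta m/2+j(g+3)$ and $\alpha_{j+1}=\alpha_j^{5/4}$. Choose $\alpha_0=\alpha_0(\delta,B)\in(0,1/2]$ so that $2\kappa B\sum_j\alpha_j^{1/4}\le\delta/3$. Let $s$ be the first index with $B\sqrt{\alpha_s}\le v$ or $\alpha_sd<1$. Then $s=0$ if $B=0$, and $s=\mathcal O(1+\log n)$ in general.

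By (A4), $N(\lambda_0)\le\alpha_0d$ except with probability $\delta/3$, provided $c$ is large. For $j<s$, apply (A6) with $\lambda=\lambda_{j+1}$, $\lambda'=\lambda_j$, and $\alpha=\alpha_j$. Its right side is at most $2\kappa B\alpha_j^{3/2}d$, so Markov's inequality gives
$$\Pr[N(\lambda_{j+1})>\alpha_{j+1}d,\ N(\lambda_j)\le\alpha_jd]\le2\kappa B\alpha_j^{1/4}.$$
Thus $N(\lambda_s)\le\alpha_sd$ with probability at least $1-2\delta/3$. If $\alpha_sd<1$, this means $N(\lambda_s)=0$.

*Step 3: geometric decay.* Let $J=\lceil2\log(3d/\delta)/\log(1/v)\rceil$. In the remaining case $B\sqrt{\alpha_s}\le v$, define for $0\le t\le J$
$$a_t=\mathbb E\big[N\big(\lambda_s+2J+t(g+1)\big);\ N\big(\lambda_s+2(J-t)\big)\le\alpha_sd\big].$$
By (A6), $a_{t+1}\le2\kappa va_t\le\sqrt v\,a_t$. Since $a_0\le d$,
$$a_J=\mathbb E[N(\lambda_{s+J});N(\lambda_s)\le\alpha_sd]\le\delta/3 .$$
In both cases $N(\lambda_{s+J})=0$ with probability at least $1-\delta$. Finally, (A2) ensures $\lambda_{s+J}\le\delta m$ when $c$ is large. ∎

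## Appendix B: Clipped shadows and proof of Proposition 1

Define $\mathcal D_U(O)=(d+1)\sum_b\operatorname{tr}(u_bO)u_b-\operatorname{tr}O$, so that $\mathcal D_U(\rho)$ is the mean of $\hat\rho$ given $U$. If $U$ is drawn from a unitary 3-design, such as $\tilde{\mathbb U}_k$, then for Hermitian $O$
$$\mathbb E\,\mathcal D_U(O)=O,\qquad\mathbb E\,\mathcal D_U(O)^2\le3\|O\|_2^2,\qquad\mathbb E\,[\hat\rho-\mathcal D_U(\rho)]^2\le\frac{3d}R .\tag{B1}$$
The first relation is standard [1]. The second expectation equals $\frac{d+1}{d+2}(\operatorname{tr}O_0^2+2O_0^2)+O^2-O_0^2$, where $O_0$ is the traceless part of $O$. The third is at most $(d+1)(1+\rho)/R$, because $\operatorname{Var}f_b\le p_{U,\rho}(b)/R$.

We use the following bound of Chen and Zhu [4, Eq. (1), Proposition 1, and Theorems 3 and 7]. For $U\sim\tilde{\mathbb U}_k$,
$$\operatorname{Var}\operatorname{tr}(O\hat\rho)\le\Big(\frac3R+\frac6d\Big)\|O\|_2^2+\frac{2\gamma^k}d\sum_Q\Xi_\rho(Q)^2\,\Xi_O(Q)^2 .\tag{B2}$$
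It is stated there for traceless $O$. Adding a multiple of the identity leaves the left side unchanged and does not decrease the right side.

Define a positive map $\mathcal N_\rho$ and a function $\Phi_\rho$ by
$$\mathcal N_\rho(O)=\frac1d\sum_Q\Xi_\rho(Q)^2QOQ,\qquad\Phi_\rho(P)=\frac{9r^2}d+2\gamma^k\operatorname{tr}[P\mathcal N_\rho(P)] .$$
Expanding $\rho$ in Pauli operators shows that $\mathcal N_\rho(Q)=\operatorname{tr}(\rho Q\rho Q)\,Q$. For a pure state this reads
$$\mathcal N_\phi(Q)=\Xi_\phi(Q)^2Q .\tag{B3}$$

**Lemma 2.** *Suppose $U\sim\tilde{\mathbb U}_k$ and $R\ge d$. Then $\mathbb E\|P(\hat\rho-\rho)P\|_2^2\le\Phi_\rho(P)$. In addition,*
$$\operatorname{tr}[P\mathcal N_\rho(P)]\le r,\qquad\operatorname{tr}[P\mathcal N_\phi(P)]\le r\sqrt{r/d}\,\|\Xi_\phi\|_4^2 .\tag{B4}$$

*Proof.* Sum (B2) over an orthonormal basis $O_1,\dots,O_{r^2}$ of the Hermitian operators supported on $P$, and use $\sum_a\Xi_{O_a}(Q)^2=\operatorname{tr}(PQPQ)$. The first bound in (B4) holds because $\sum_Q\Xi_\rho(Q)^2\le d$. For the second, (B3) gives $\operatorname{tr}[P\mathcal N_\phi(P)]=d^{-1}\sum_Q\Xi_\phi(Q)^2\Xi_P(Q)^2$. Now apply the Cauchy-Schwarz inequality and $\sum_Q\Xi_P(Q)^4\le r^2\cdot rd$. ∎

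**Lemma 3.** *Suppose $0<\delta\le1/2$, $A=3\delta^{-3/2}$, and $\Pi$ is a fixed projector such that $\Phi_\rho(P)\le r(B\sqrt{r/d}+v)$ for all $P\le\Pi$. Let $W$ be the clipped shadow (1) from $m$ independent circuits in $\tilde{\mathbb U}_k$ with $R\ge d$. If (A2) holds with a suitable $c(\delta,B)$, then with probability at least $1-\delta$*
$$\Pi(W-\rho)\Pi\le\delta,\qquad\operatorname{tr}[\rho(W-\rho)^2]\le\delta^2 .$$
*In particular, if $\Pi=1$ and $\rho$ is pure, then $W$ is a $\delta$-witness.*

*Proof.* We have $0\le x-\min\{x,A\}\le x^2/(4A)$ for real $x$, and $\mathbb E\hat\rho^2\le6$ by (B1). Hence $\rho-3/(2A)\le\mathbb EW\le\rho$, and
$$\mathbb E(W-\rho)^2\le\Big(\frac3{2A}\Big)^2+\frac6m\le\frac{\delta^3}2 .$$
So the second claim fails with probability at most $\delta/2$. For the first, apply Lemma 1 on the range of $\Pi$, with accuracy $\delta/A\le\delta/2$, to
$$Y_i=\frac{\Pi(\min\{\hat\rho_i,A\}-\rho)\Pi}A,\qquad Z_i=\frac{\Pi(\hat\rho_i-\rho)\Pi}A .$$
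Here $\|Y_i\|\le1$ because $\hat\rho_i\ge-1$ and $A\ge2$, and (A1) follows from Lemma 2. ∎

*Proof of Proposition 1.* By (B4), Lemma 3 applies with $\Pi=1$, $B=9$, and $v=2\gamma^k$. Let $\Pi_\delta$ be the spectral projector of $\rho$ on $[\delta,1]$. Since $\Pi_\delta\le\rho/\delta$, we have $\|(W-\rho)\Pi_\delta\|\le\sqrt\delta$. So
$$W'=\Pi_\delta\rho\Pi_\delta+(1-\Pi_\delta)W(1-\Pi_\delta)$$
satisfies $\|W-W'\|\le2\sqrt\delta$. Its second block is at most $2\delta$ because $W\le\rho+\delta$, and therefore $\|W'_+-\rho\|\le2\delta$. Both $W$ and $W'$ have norm at most $2$. On such operators the positive part is uniformly continuous, independently of the dimension, by polynomial approximation. A small enough $\delta=\delta(\epsilon)$ proves the claim. ∎

## Appendix C: Two filters

In this appendix and the next, clipped shadows are computed from the target state with $R=\infty$. They serve only to construct witnesses.

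Call a pair $(F,\Pi)$, with $F$ Hermitian and $\Pi$ a projector, a *$(\tau,v)$-filter* for $\phi$ if
$$F\le\Pi+\tau,\qquad\|(F-1)|\phi\rangle\|\le\tau,\qquad\Phi_\phi(P)\le vr\quad\text{for all }P\le\Pi .$$
Here $0<\tau\le1/2$, and $c_\tau$ denotes constants that depend only on $\tau$.

### 1. A filter from the nonstabilizerness of the state

**Lemma 4.** *Suppose $k=0$, $\ell$ is an integer with $1\le\ell\le M_2(\phi)$, and $K=2^\ell$. Let $U_0\in\mathrm{Cl}_n$ and $V_1,\dots,V_s\in\mathrm{Cl}_\ell$ be uniform and independent, where $s=\lceil c_\tau\log(2\ell)\rceil$. With probability at least $1-\tau$ there is a $(\tau,c_\tau/K)$-filter with $F=\sum_iF_i$, where $F_i$ is diagonal in the basis of $(V_i\otimes1)U_0$ and $\|F_i\|\le c_\tau/s$.*

*Proof.* Write
$$U_0|\phi\rangle=\sum_y\sqrt{\pi_y}\,|\psi_y\rangle|y\rangle,\qquad y\in\{0,1\}^{n-\ell},$$
with unit vectors $|\psi_y\rangle$. Define
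$$w_y=\frac dK\pi_y,\quad|\chi_y\rangle=U_0^\dagger|\psi_y\rangle|y\rangle,\quad\Sigma=\sum_y\pi_y\chi_y,\quad\nu_y=\frac dK\langle\chi_y|\mathcal N_\phi(\Sigma)|\chi_y\rangle\ge0 .$$
We first bound two averages over $U_0$.

Let $\Gamma_n=d^{-2}\sum_QQ^{\otimes4}$, which is a projector. By Ref. [22], the symmetric subspace of four copies splits into two inequivalent irreducible representations of $\mathrm{Cl}_n$. One lies in the range of $\Gamma_n$ and has dimension $(d+1)(d+2)/6$. The other lies in its kernel and has dimension $(d^2-1)(d+2)(d+4)/24$. Since $\operatorname{tr}(\Gamma_n\phi^{\otimes4})=2^{-M_2(\phi)}/d\le1/(Kd)$, Schur's lemma gives
$$\mathbb E(U_0\phi U_0^\dagger)^{\otimes4}\le\frac{6\,\Gamma_n}{Kd^3}+\frac{24}{d^4}.$$
Take the trace against $(d/K)^4K^2\,\Gamma_\ell\otimes|y\rangle\langle y|^{\otimes4}$. We have $\Gamma_n=\Gamma_\ell\otimes\Gamma_{n-\ell}$, $\operatorname{tr}\Gamma_\ell=K^2$, and $\operatorname{tr}(\Gamma_{n-\ell}|y\rangle\langle y|^{\otimes4})=K/d$. So for every $y$,
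$$\mathbb E\,w_y^4\|\Xi_{\psi_y}\|_4^4\le6+24=30 .\tag{C1}$$

Let $\mathcal G$ be the set of the $dK$ Pauli operators $Q$ for which $U_0QU_0^\dagger$ is diagonal on the last $n-\ell$ qubits. Then $\Sigma=d^{-1}\sum_{Q\in\mathcal G}\Xi_\phi(Q)Q$. Each $Q\ne1$ lies in $\mathcal G$ with probability at most $K/d$. By (B3),
$$\mathbb E\sum_y\pi_y\nu_y=\frac1K\,\mathbb E\sum_{Q\in\mathcal G}\Xi_\phi(Q)^4\le\frac{1+K2^{-M_2(\phi)}}K\le\frac2K .\tag{C2}$$

Put $\theta=\tau^4/16$. Let $W_y$ be the clipped shadow of the $\ell$-qubit state $\psi_y$ in the bases $V_1,\dots,V_s$, with threshold $3\theta^{-3/2}$. Call $y$ *good* if

1. $w_y\ge\theta$;
2. $\|\Xi_{\psi_y}\|_4^4\le30\theta^{-4}$;
3. $\nu_y\le2/(\theta K)$;
4. $W_y$ is a $\theta$-witness for $\psi_y$.

We bound the expected $\pi$-weight of the other $y$. Those violating condition 1 have weight at most $\theta$, since there are $d/K$ values of $y$. If $y$ satisfies 1 but not 2, then $w_y\le\theta w_y^4\|\Xi_{\psi_y}\|_4^4/30$, so these $y$ have expected weight at most $\theta$ by (C1). Those violating 3 have expected weight at most $\theta$ by (C2).

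Finally, condition on $U_0$ and suppose $y$ satisfies 2. By the second bound in (B4), Lemma 3 applies in dimension $K$ with $\Pi=1$, $B=9+11\theta^{-2}$, and $v=1/K$. So condition 4 fails with probability at most $\theta$. The total expected weight is at most $4\theta$. By Markov's inequality, the weight of the bad $y$ is at most $\sqrt\theta$ except with probability $4\sqrt\theta\le\tau$.

On this event set
$$\Pi=\sum_{y\text{ good}}\chi_y,\qquad F=U_0^\dagger\Big(\sum_{y\text{ good}}W_y\otimes|y\rangle\langle y|\Big)U_0 .$$
Then $F$ has the stated decomposition, $F\le\Pi+\theta$, and $\|(F-1)|\phi\rangle\|^2\le\theta^2+\sqrt\theta\le\tau^2$.

It remains to bound $\Phi_\phi$. Condition 1 gives $\Pi\le d\Sigma/(\theta K)$. By (B3), $\mathcal N_\phi(\Sigma)$ lies in the span of $\mathcal G$, so it has no matrix elements between different $|\chi_y\rangle$. Hence
$$\Pi\mathcal N_\phi(\Pi)\Pi\le\frac d{\theta K}\Pi\mathcal N_\phi(\Sigma)\Pi=\frac1\theta\sum_{y\text{ good}}\nu_y\chi_y\le\frac2{\theta^2K}.$$
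If $P\le\Pi$, then $r\le d/K$ and $\mathcal N_\phi(P)\le\mathcal N_\phi(\Pi)$. Thus $\Phi_\phi(P)\le(9+4\theta^{-2})r/K$. ∎

### 2. A filter from $T$ gates

**Lemma 5.** *Suppose $k_0(\tau)\le k\le n$ for a suitable constant $k_0(\tau)$, and put $\ell=\lfloor k/14\rfloor$ and $K=2^\ell$. There is a random list of at most $c_\tau$ circuits, with at most $k$ $T$ gates each, with the following property. For every $\phi$, with probability at least $1-\tau$ there is a $(\tau,9/K+2\gamma^k)$-filter whose operator $F$ is measurable by the list with weight $c_\tau$.*

*Proof.* Choose $L=L(\tau)$ and $k_0$ so that $100(L^{-2}+K^{-1})\le\tau^3/16$.

The simple groups $\mathrm{GL}_\ell(\mathbb F_2)$, $\ell\ge3$, have generating sets of bounded size whose Cayley graphs have a uniform spectral gap [23]. They act transitively on the nonzero vectors. Let them act on $\ell$ qubits by $g|x\rangle=|gx\rangle$. A power of the lazy random walk then gives elements $g_1,\dots,g_s$, with $s\le c_\tau$, whose average $E=s^{-1}\sum_ig_i$ has the following property. On the span of the $|x\rangle$ with $x\ne0$, it is within $\tau/(8L^2)$ in norm of the projector onto their uniform superposition.

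Split the qubits into a control qubit, an $\ell$-qubit register $x$, and a remainder $y$. Draw a uniform $U_0\in\mathrm{Cl}_n$. The $2s$ circuits apply $U_0$, then controlled-$g_i^{-1}$, and measure the control in the $X$ or $Y$ basis and the other qubits in the $Z$ basis.

Every invertible matrix over $\mathbb F_2$ is a product of at most four involutions [24]. By its Jordan form, an involution is conjugate to a layer of at most $\ell/2$ CNOT gates, and only this layer needs to be controlled. A Toffoli gate costs seven $T$ gates, so each circuit has at most $14\ell\le k$ of them.

Write $U_0|\phi\rangle=\sum_y(|0\rangle|a_y\rangle+|1\rangle|b_y\rangle)|y\rangle$ and $t=\sqrt{K/d}$. Obtain $a'_y,b'_y$ from $a_y,b_y$ by deleting the entry $x=0$ and all entries of modulus above $L/\sqrt d$. Put
$$e_y^2=\|a_y-a_y'\|^2+\|b_y-b_y'\|^2+(\|a_y\|-t)^2+(\|b_y\|-t)^2 .$$
By the 2-design property, the deleted entries have expected total weight at most $1/K+2/L^2$. Also $\mathbb E(\|a_y\|-t)^2\le\operatorname{Var}(\|a_y\|^2)/t^2\le1/d$, and likewise for $b_y$. So $\mathbb E\sum_ye_y^2\le2(L^{-2}+K^{-1})$.

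Call $y$ good if $e_y\le t/4$. Then $a'_y,b'_y$ have norm at least $t/2$. Their normalizations $\hat a_y,\hat b_y$ have entries of modulus at most $2L/\sqrt K$, and $\|a_y-t\hat a_y\|,\|b_y-t\hat b_y\|\le3e_y$. Let $\Pi$ project onto the span of the vectors $U_0^\dagger(|0\rangle|\hat a_y\rangle+|1\rangle|\hat b_y\rangle)|y\rangle$ with $y$ good. A good $y$ contributes at most $18e_y^2$ to $\|(1-\Pi)|\phi\rangle\|^2$, and any other $y$ at most $2(t+e_y)^2\le50e_y^2$. By Markov's inequality, $\|(1-\Pi)|\phi\rangle\|\le\tau/4$ with probability at least $1-\tau$.

Define $F$ by
$$U_0FU_0^\dagger=\sum_{y\text{ good}}|1\rangle\langle0|\otimes(K-1)\operatorname{diag}(\hat b_y)\,E\operatorname{diag}(\hat a_y)^\dagger\otimes|y\rangle\langle y|+\text{h.c.}$$
Replacing the middle tensor factor by $|\hat b_y\rangle\langle\hat a_y|$ gives an operator $F_0$ with $\|F-F_0\|\le\tau/2$. It satisfies $F_0\le\Pi$, $F_0\Pi=\Pi$, and $\|F_0\|\le1$. Thus $F\le\Pi+\tau$ and $\|(F-1)|\phi\rangle\|\le\tau/2+2\|(1-\Pi)|\phi\rangle\|\le\tau$. The bound on $\Phi_\phi$ follows from $\operatorname{tr}\Pi\le d/K$ and (B4).

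Finally, conjugate the term of $U_0FU_0^\dagger$ that contains $g_i$ by controlled-$g_i^{-1}$. The result is $\sum_{x,y}(X\operatorname{Re}\beta_{xy}+Y\operatorname{Im}\beta_{xy})\otimes|x,y\rangle\langle x,y|$ with $|\beta_{xy}|\le4L^2/s$. So $F$ is measurable with weight $8L^2$. ∎

## Appendix D: Proofs of Theorems 1 and 2

### 1. An auxiliary lemma

**Lemma 6.** *Suppose a $10^{-5}$-witness $W$ for $\phi$ is measurable with weight $w$. After adding $\mathcal O(\log(1/\epsilon))$ independent circuits from a unitary 3-design, an $\epsilon$-witness is measurable with weight $2w+1$, with probability at least $0.998$.*

*Proof.* Given the current $W$, put $|e\rangle=(1-\phi)W|\phi\rangle$ and $O=|e\rangle\langle\phi|+|\phi\rangle\langle e|$. If $e=0$, do nothing. Otherwise draw a fresh $U$, and let $G$ be $\mathcal D_U(O)$ with its eigenvalues clipped to $[-3\|e\|,3\|e\|]$. Clipping changes an eigenvalue $x$ by at most $x^2/(12\|e\|)$. So (B1) gives
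$$\mathbb EG^2\le6\|e\|^2,\qquad\|\mathbb EG-O\|\le\|e\|/2 .$$
Replace $W$ by $W-G/12$. The new error vector is $|e'\rangle=|e\rangle-(1-\phi)G|\phi\rangle/12$, and
$$\mathbb E\|e'\|^2\le\Big(1-\frac1{12}+\frac6{144}\Big)\|e\|^2=\frac{23}{24}\|e\|^2 .$$

Repeat this step $J$ times, where $J$ is the least integer with $(23/24)^J\le\epsilon^2$. Each correction has norm at most $\|e\|/4$, so the expected sum of their norms is at most $12\cdot10^{-5}$. By Markov's inequality, with probability at least $0.998$ this sum is at most $1/10$ and the final error vector has norm at most $\epsilon/2$.

The final operator $W'$ then has $a=\langle\phi|W'|\phi\rangle\ge3/4$, and its compression to the complement of $\phi$ is at most $1/4$. So $W''=(W'-1/4)/(a-1/4)$ has expectation $1$ on $\phi$, a nonpositive block on the complement, and an off-diagonal block of norm at most $\epsilon$. It is an $\epsilon$-witness of weight at most $2(w+1/10+1/4)$. ∎

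### 2. Main proofs

Fix $\delta=10^{-6}$, $A=3\delta^{-3/2}$, $\Lambda=A^2/\delta$, and $\tau=\delta/\Lambda$. By Lemma 6, it suffices to construct a $3\delta$-witness of weight $\mathcal O(1)$ with probability at least $1-2\delta$.

*Proof of Theorem 2(a).* By (B4), Lemma 3 applies with $\Pi=1$, $B=9$, and $v=2\gamma^k$. It gives a $\delta$-witness of weight $A$ from $\mathcal O(n/(1+k)+\log n)$ circuits. ∎

For a unitary 4-design, Theorem 2 of Ref. [4] gives (B2) without its last term. One may then take $v=1/d$, which proves the remark after Theorem 2.

*Proofs of Theorems 1 and 2(b).* Part (a) already covers $M<1$ in Theorem 1 (take $k=0$) and $k<k_0(\tau)$ in Theorem 2(b). Otherwise, use Lemma 4 with $\ell=\lfloor M\rfloor$ or Lemma 5, respectively. With probability at least $1-\tau$ we get a $(\tau,v)$-filter $(F,\Pi)$. In the first case it takes $\mathcal O(\log(2+M))$ circuits and $\log(2+1/v)=\Omega(1+M)$. In the second it takes $\mathcal O(1)$ circuits and $\log(2+1/v)=\Omega(1+k)$.

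Condition on the filter, and draw $\mathcal O(1+n/\log(2+1/v))$ fresh circuits from $\tilde{\mathbb U}_k$, with $k=0$ in Theorem 1. Let $W$ be their clipped shadow. By Lemma 3 with $B=0$, with probability at least $1-\delta$,
$$\Pi(W-\phi)\Pi\le\delta,\qquad\|(W-1)|\phi\rangle\|\le\delta .$$
Since $\|W-\phi\|\le A$, every unit vector $|\eta\rangle$ satisfies
$$\langle\eta|W-\phi|\eta\rangle\le\delta+2A\|(1-\Pi)|\eta\rangle\|\le2\delta+\Lambda\langle\eta|1-\Pi|\eta\rangle .$$
Also $F-1\le\tau-(1-\Pi)$. Hence $W_*=W+\Lambda(F-1)$ satisfies
$$W_*\le\phi+3\delta,\qquad\|(W_*-1)|\phi\rangle\|\le2\delta ,$$
and it has weight $\mathcal O(1)$. ∎

## Appendix E: Proof of Theorem 3

*Initialization.* The $3\delta$-witness of Appendix D uses at most two groups of circuits. In a group of size $s$, each summand has norm $\mathcal O(1/s)$, once multiples of the identity are spread evenly. For each copy, choose a group uniformly and then a circuit uniformly within it. This rule does not depend on $\phi$. Let $p_\sigma$ be the joint distribution of circuit and outcome on the state $\sigma$. When the witness exists, the argument for Eq. (2) gives
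$$1-\langle\phi|\sigma|\phi\rangle\le6\delta+\mathcal O(\|p_\sigma-p_\phi\|_1)\quad\text{for all }\sigma .\tag{E1}$$

We use the minimum distance estimate [25]. Given a finite set $\mathcal H$ of distributions and $\mathcal O(\zeta^{-2}\log|\mathcal H|)$ samples from $p$, with probability at least $0.99$ it returns $q\in\mathcal H$ with
$$\|q-p\|_1\le3\min_{q'\in\mathcal H}\|q'-p\|_1+\zeta .$$
Take for $\mathcal H$ the distributions $p_\psi$, with $\psi$ in a $\zeta$-net of the pure states in trace norm. For constant $\zeta$ the net has size $e^{\mathcal O(d)}$. If $\zeta$ is small enough, (E1) shows that $\mathcal O(d)$ copies give a pure estimate with infidelity $\iota_0\le0.01$, with probability at least $0.98$. The estimator does not need to know the witness.

*Refinement* (following Ref. [8]). In round $j\ge1$, measure $48$ fresh Clifford circuits $R_j=100\cdot2^jd$ times each, obtaining snapshots $\hat\phi_i$. Given the current estimate $\psi$ with infidelity $\iota_{j-1}$, form
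$$|\xi\rangle=|\psi\rangle+\frac1{48}\sum_i\big[\hat\phi_i-\mathcal D_{U_i}(\psi)\big]|\psi\rangle .$$
The new estimate is its normalization, or $\psi$ if $\xi=0$. By (B1) and $\|\phi-\psi\|_2^2=2\iota_{j-1}$,
$$\mathbb E|\xi\rangle=\langle\phi|\psi\rangle|\phi\rangle,\qquad\mathbb E\|\xi-\mathbb E\xi\|^2\le\frac{6\iota_{j-1}+3d/R_j}{48}.$$
The squared distance from $\mathbb E\xi$ to the line of the new estimate is $(1-\iota_{j-1})\iota_j$, and it is at most $\|\xi-\mathbb E\xi\|^2$. So, conditionally on the past, $\mathbb E\iota_j\le\iota_{j-1}/4+2^{-j}/800$ whenever $\iota_{j-1}\le1/2$. By induction,
$$\mathbb E[\iota_j;\ \iota_0,\dots,\iota_{j-1}\le1/2]\le2^{-j}/100 .$$
Stop after $J=\lceil\log(1/\epsilon)\rceil$ rounds. By Markov's inequality, the probability that some $\iota_j$ exceeds $1/2$ or that $\iota_J>\epsilon$ is at most $0.03$. The rounds use $48J$ circuits and $\mathcal O(d/\epsilon)$ copies, all fixed in advance. ∎

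## Appendix F: Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* Identify Pauli operators up to phase with the symplectic space $\mathbb F_2^{2n}$. The computational basis projectors are linear combinations of the Pauli operators in a subspace of dimension $n$. Conjugation by a Clifford gate preserves this dimension. Conjugation by a $T$ gate on qubit $a$ maps $Q$ into the span of $Q$ and $QZ_a$, so it raises the dimension by at most one. Hence the distribution in the $i$th basis depends only on the values of $\Xi$ on a subspace $\mathcal G_i$ of dimension at most $n+k$.

Let $\mathcal S$ be the unsigned stabilizer group of $\phi$, of dimension $n-j$. The function $\Xi_\phi$ vanishes outside $\mathcal S^\perp$, and each nonzero vector lies in $\mathcal S^\perp$ with probability at most $2^{j-n}$. By Jensen's inequality,
$$\mathbb E\dim(\mathcal G_i\cap\mathcal S^\perp)\le\log(1+2^{j+k})\le1+j+k .$$
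By Markov's inequality, $\mathcal V=\sum_i(\mathcal G_i\cap\mathcal S^\perp)$ has dimension less than $n-j$ with probability at least $1/2$. In that case $\mathcal S\not\subseteq\mathcal V$, so there is $Q\in\mathcal V^\perp\setminus\mathcal S^\perp$.

This $Q$ anticommutes with a stabilizer of $\phi$, so $Q|\phi\rangle$ is orthogonal to $|\phi\rangle$. It commutes with every element of $\mathcal G_i$ on which $\Xi_\phi$ is nonzero, so the two states have the same statistics in every basis.

Choose $Q$ as a function of $\mathcal S$. Then $\phi\mapsto Q\phi Q$ pairs off at least half of the orbit into orthogonal states with identical statistics. No estimate has fidelity above $1/2$ with both members of a pair. So the success probability is at most $3/4$. ∎

*Proof of Corollary 1.* For the lower bound, apply Theorem 4 with $j=\lceil M/\log(4/3)\rceil\le0.49n+1$, and average over the choice of circuits if it is random. For the upper bounds, apply Theorem 3 with the list of Theorem 2(b) when $M\le k$, and with the list of Theorem 1 when $M>k$. ∎
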